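# Matrix Factor Models and Factor-Augmented Regression under Arbitrary Row and Column Mixing of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented matrix regression splits each covariate matrix into a common component and noise, and the split rests on the noise being weakly correlated. We show that the noise may instead be multiplied on both sides by unknown, arbitrarily ill-conditioned matrices. Consider $n$ observations of size $p\times p$ with at most $k$ row and $k$ column factors. For separable Gaussian noise and $p\ge 4k+2$, strong factors can be reliably distinguished from noise if and only if $n\ge k+2$.

More generally, let the noise be i.i.d. and, before mixing, a nondegenerate Lipschitz function of a Gaussian vector. Once $n$ and $p$ exceed a constant multiple of $k$, we estimate the mixing covariances with relative operator-norm error $O(\sqrt{k/n}+k/p)$, whatever the factors and loadings are. A polynomial-time version has $k$ times this error, provided that product is small. For bounded $k$ and squared whitened signal strength at least a constant times $p\sqrt n+n$, the loadings and idiosyncratic components are then recovered, in whitened coordinates, at the rates available when the mixing is known. The regression inherits an error bound free of condition numbers.

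*Keywords:* Matrix factor models; Factor-augmented regression; Strong cross-sectional dependence; Pre-training; Operator scaling.

## 1 Introduction

A panel of economic indicators across countries, a grid of portfolio returns and a multichannel recording each produce one matrix per observation. To predict a response $y_i$ from such a matrix $X_i\in\mathbb R^{p_1\times p_2}$, Chen, Fan and Zhu (2024) proposed factor-augmented matrix regression (FAMAR):

$$
\begin{cases}
y_i=\langle A^*,F_i\rangle+\langle B^*,U_i\rangle+\varepsilon_i,\\
X_i=R^*F_iC^{*\top}+U_i,
\end{cases}\qquad i=1,\dots,n. \tag{1}
$$

Here $F_i$ is a latent $k_1\times k_2$ factor matrix, the loadings $R^*$ and $C^*$ have full column rank, and $U_i$ is idiosyncratic noise. Their method pre-trains two projections by principal components on a small sample, estimates $F_i$ and $U_i$, and runs a penalized regression on the estimates.

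The method presumes that $U_i$ is weakly correlated, so that a large eigenvalue can only come from a factor. For independent Gaussian vectors some such premise is unavoidable, since any factor can be moved into the noise covariance. We ask whether matrices need it. We take

$$
U_i=\Sigma_1^{1/2}E_i\Sigma_2^{1/2}, \tag{2}
$$

where $E_i$ is weakly correlated and **nothing is assumed about the positive definite matrices $\Sigma_1$ and $\Sigma_2$**.

**Example 1 (Weak correlation).** If $\Sigma_1$ and $\Sigma_2$ have bounded spectra, (2) is the usual approximate factor setting.

**Example 2 (Indicator-specific global shocks).** Let $\Sigma_2=I$ and $\Sigma_1=I+\ell uu^\top$, with a unit vector $u$ orthogonal to $R^*$. Each indicator then has its own shock, shared across countries. When $\ell$ is a large multiple of $p_1$, the leading eigenvector of $\mathbb E X_iX_i^\top$ is $u$, even if the factors are pervasive. Principal components then pre-trains on noise.

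**Example 3 (Change of coordinates).** Changing units, cumulating across maturities or forming portfolios replaces $X_i$ by $G_1X_iG_2^\top$. Weak correlation need not survive this. Model (1)–(2) survives it for all invertible $G_1,G_2$.

We show that the matrix structure alone separates factors from this kind of noise, and that very few observations are needed.

1. **An exact threshold.** For square matrices with separable Gaussian noise, $k_1\vee k_2\le k$ and $p\ge4k+2$, separation is possible exactly when $n\ge k+2$ (Theorem 5). With one factor, three matrices suffice and two do not.
2. **Pre-trained whitening.** For matrices of comparable sides that are large relative to $k$, a sample of size $O(k)$ estimates $\Sigma_2\otimes\Sigma_1$ to any fixed relative accuracy (Theorem 6). The noise need not be Gaussian or exactly separable, and the factors are unrestricted.
3. **Oracle estimation.** For bounded $k$ and aspect ratio, the factor model is then estimated as if $\Sigma_1,\Sigma_2$ were known, under a signal condition far below pervasiveness (Theorem 8). The regression bound needs no signal condition (Theorem 9).

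Estimators of the matrix factor model based on contemporaneous moments assume weakly correlated noise (Chen and Fan 2023; Yu et al. 2022). Autocovariance methods tolerate more general noise, but need serially correlated factors (Wang, Liu and Chen 2019; Gao and Tsay 2023). Hou, Gao and Tsay (2026) treat weak factors in matrix regression through sparse loadings. The closest work is the generalized principal component analysis of He, Hou, Liu and Wang (2024). It also whitens separable noise, but it assumes that $\Sigma_1,\Sigma_2$ have bounded spectra and, when they are unknown, that they are sparse.

Without factors, $\Sigma_2\otimes\Sigma_1$ can be estimated by the flip-flop algorithm (Dutilleul 1999), also called operator scaling (Gurvits 2004). Its existence thresholds are known (Drton, Kuriki and Hoff 2021; Derksen and Makam 2021), as are condition-number-free error bounds (Franks et al. 2021; He and Cheng 2026). A strong factor invalidates that estimator, which absorbs the factor into the covariance. Sung (2025) adds a low-rank part to the core covariance of Hoff, McCormack and Zhang (2023), but that part must itself be balanced across rows and columns, which excludes $R^*F_iC^{*\top}$. Landa et al. (2026) rescale noise in the presence of a low-rank signal using diagonal matrices.

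Section 2 describes the method, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material.

## 2 Whitening in the Presence of Factors

The only input besides the data is an integer $k\ge1$ with $k\ge k_1\vee k_2$. Define the row and column moment maps

$$
\mathcal R_X(Q)=\frac1{np_2}\sum_{i=1}^nX_iQX_i^\top,\qquad \mathcal C_X(P)=\frac1{np_1}\sum_{i=1}^nX_i^\top PX_i,
$$

and write $X(g)=\sum_ig_iX_i$ for $g\in\mathbb R^n$.

### 2.1 Balancing and Trimming

**Step 1: Balancing.** Start from $Q=I$ and alternate $P\leftarrow\mathcal R_X(Q)^{-1}$ and $Q\leftarrow\mathcal C_X(P)^{-1}$. Stop when

$$
P=\mathcal R_X(Q)^{-1},\qquad \big\|Q^{1/2}\mathcal C_X(P)Q^{1/2}-I\big\|_*\le\tfrac12. \tag{3}
$$

This is the flip-flop algorithm applied to data that contain factors. As an estimator of $(\Sigma_1^{-1},\Sigma_2^{-1})$, the pair $(P,Q)$ can be wrong by an arbitrarily large factor. We will show, however, that it is never much too large, and that it is much too small in only a few directions.

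**Step 2: Trimming.** Consider the column weights obtained by deleting at most $k$ directions from $Q$, together with their mixtures:

$$
\mathcal Q=\{Q^{1/2}(I-D)Q^{1/2}:\ 0\preceq D\preceq I,\ \operatorname{Tr}D\le k\}.
$$

Some member of $\mathcal Q$ annihilates the column loadings, and no member removes much noise. To recognize a good member, fix a combination $x$ of the rows. The noise in $x^\top X_1,\dots,x^\top X_n$ spreads over many directions of the sample space $\mathbb R^n$, whereas the factors occupy at most $k$. We therefore minimize the concentration index

$$
\theta(Q')=\max_{x\ne0,\ \|g\|=1}\frac{x^\top X(g)Q'X(g)^\top x}{\sum_ix^\top X_iQ'X_i^\top x}.
$$

For computation, let $T_X(Q')$ be the symmetric $np_1\times np_1$ matrix whose $(i,j)$ block is $X_jQ'X_i^\top$. The indices are reversed on purpose. This partial transposition is a standard certificate for tensor norms; see Hopkins, Shi and Steurer (2015). The relaxed index is

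$$
\bar\theta(Q')=\min\Big\{t:\ T_X(Q')\preceq t\,I_n\otimes\sum_iX_iQ'X_i^\top\Big\}.
$$

Testing against $g\otimes x$ gives $\theta\le\bar\theta$. For fixed $t$, the constraint is a linear matrix inequality in $Q'$.

Let $\hat Q$ minimize $\theta$ (the *exact version*) or $\bar\theta$ (the *relaxed version*) over $\mathcal Q$, to within a factor of two. Obtain $\hat P$ from $P$ and the transposed data in the same way. The estimators are

$$
\hat\Sigma_1=\mathcal R_X(\hat Q),\qquad\hat\Sigma_2=\mathcal C_X(\hat P). \tag{4}
$$

### 2.2 Estimating the Factor Model and the Regression

**Step 3: Projection.** We apply the projected estimator of Yu et al. (2022) to $\tilde X_i=\hat\Sigma_1^{-1/2}X_i\hat\Sigma_2^{-1/2}$. Let $W_1$ and $W_2$ contain the leading $k_1$ and $k_2$ eigenvectors of $\mathcal R_{\tilde X}(I)$ and $\mathcal C_{\tilde X}(I)$. Let $V_1$ and $V_2$ contain those of $\mathcal R_{\tilde X}(W_2W_2^\top)$ and $\mathcal C_{\tilde X}(W_1W_1^\top)$. Set

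$$
\hat R=\hat\Sigma_1^{1/2}V_1,\quad\hat C=\hat\Sigma_2^{1/2}V_2,\quad\hat F_i=V_1^\top\tilde X_iV_2,\quad\hat U_i=X_i-\hat R\hat F_i\hat C^\top.
$$

**Step 4: Regression.** A linear function of $F_i$ is close to a low-rank linear function of $X_i$. One low-rank coefficient can therefore carry both terms of (1), provided the penalty is measured after whitening:

$$
\hat B\in\arg\min_B\Big\{\frac1{2n}\sum_i\big(y_i-\langle B,X_i\rangle\big)^2+\nu\,\big\|\hat\Sigma_1^{1/2}B\hat\Sigma_2^{1/2}\big\|_*\Big\}. \tag{5}
$$

## 3 Theoretical Results

Write $p=p_1\vee p_2$, $\underline p=p_1\wedge p_2$ and $\rho=p/\underline p$. The whitened loadings and common components are

$$
\mathring R=\Sigma_1^{-1/2}R^*,\qquad\mathring C=\Sigma_2^{-1/2}C^*,\qquad S_i=\mathring RF_i\mathring C^\top.
$$

**Assumption 4.** The $E_i$ are independent copies of a mean-zero matrix $E$ such that:

- (a) $E$ is an $L$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector;
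- (b) $\mathbb E(x^\top Ez)^2\ge\gamma>0$ for all unit vectors $x,z$;
- (c) $\mathbb EEE^\top=p_2I$ and $\mathbb EE^\top E=p_1I$.

Parts (a) and (b) hold for every Gaussian matrix whose covariance has eigenvalues in $[\gamma,L^2]$, separable or not. They also hold for well-conditioned linear images of independent uniform variables, but they exclude discrete and heavy-tailed laws. Part (c) is the normalization of Hoff, McCormack and Zhang (2023). It can always be arranged by redefining $\Sigma_1,\Sigma_2$ (Section C).

### 3.1 The Number of Matrices Needed

Let $\Sigma=\Sigma_2\otimes\Sigma_1$. The *distortion* $\mathcal D$ of a positive definite estimator $\hat\Sigma$ is the smallest $t$ with $t^{-1}\Sigma\preceq\hat\Sigma\preceq t\Sigma$. Let $e(s)$ be the minimax sum of the two error probabilities for testing $S_1=\dots=S_n=0$ against $\sum_i\|S_i\|_F^2\ge s$. Worst cases are taken over all $\Sigma_1,\Sigma_2$ and all deterministic loadings and factors with $k_1\vee k_2\le k$.

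**Theorem 5.** *Let the $E_i$ have independent standard Gaussian entries, and fix $n$, $k$ and $p_1=p_2=p\ge4k+2$.*

- *(a) If $n\ge k+2$, some estimator satisfies $\lim_{t\to\infty}\sup\mathbb P(\mathcal D>t)=0$, and $\lim_{s\to\infty}e(s)=0$.*
- *(b) If $n\le k+1$, every estimator has $\sup\mathbb P(\mathcal D>t)=1$ for all $t$, and $\inf_se(s)>0$.*

**Remark 1.** Below the threshold, no factor strength guarantees reliable detection. The distortion bound in (a) may depend on $n$ and $p$, and its estimator is not claimed to be efficiently computable. The next theorem gives dimension-free bounds with a constant multiple of $k$ observations.

### 3.2 Analysis of Balancing and Trimming

Define

$$
\eta=\rho\sqrt{k/n}+k/\underline p .
$$

**Theorem 6.** *Under Assumption 4 there are constants $c,K>0$, depending only on $(L,\gamma)$, with the following property. If $\eta\le c$, there is an event of probability at least $1-Ke^{-p}$, determined by $E_1,\dots,E_n$, on which the following holds for all $\Sigma_1,\Sigma_2$ and all loadings and factors with $k_1\vee k_2\le k$. Step 1 terminates, and for some $s>0$ the exact version of (4) satisfies*

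$$
\big\|s\,\Sigma_1^{-1/2}\hat\Sigma_1\Sigma_1^{-1/2}-I\big\|\ \vee\ \big\|s^{-1}\Sigma_2^{-1/2}\hat\Sigma_2\Sigma_2^{-1/2}-I\big\|\le K\eta .
$$

*If $k\eta\le c$, the relaxed version satisfies the same bound with $Kk\eta$ in place of $K\eta$.*

The scalar $s$ cancels in $\hat\Sigma_2\otimes\hat\Sigma_1$. The factors may be absent, weak, of widely different strengths, nonstationary, or chosen after the noise is seen. For bounded $k$ and $\rho$, a pre-training sample of constant size thus turns the remaining observations into a matrix factor model whose noise covariance has bounded spectrum.

**Remark 2.** For square matrices and bounded $k$, the rate $n^{-1/2}+p^{-1}$ is optimal over the class with $L^2=2$ and $\gamma=1/2$. The first term is needed even without factors (Franks et al. 2021, Section 6).

For the second, a standard Gaussian matrix can be read in two ways. It is pure noise with $\Sigma_1=\Sigma_2=I$. It is also a $k\times k$ corner of $N(0,1/2)$ factors, plus noise of variance $1/2$ in that corner and $1$ elsewhere. In the second reading, Assumption 4(c) holds with $\Sigma_1=\Sigma_2=\operatorname{diag}(s_1I_k,s_2I_{p-k})$, where

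$$
ps_1=\frac k{2s_1}+\frac{p-k}{s_2},\qquad ps_2=\frac k{s_1}+\frac{p-k}{s_2}.
$$

Both $s_1/s_2$ and $s_1s_2$ lie in $[1/2,1]$, so the entries of $E$ have variances in $[1/2,2]$. Since $1-s_1/s_2=k/(2ps_1s_2)\ge k/(2p)$, an error of order $k/p$ is unavoidable.

**Proposition 7.** *Let $\Lambda=2+\|\mathcal R_S(I)\|+\|\mathcal C_S(I)\|$. On the event of Theorem 6, Step 1 takes at most $Kp^2\log(\Lambda\operatorname{cond}(\Sigma_2))$ sweeps. The relaxed Step 2 takes a number of arithmetic operations and eigendecompositions that is polynomial in $n$, $p$ and $\log\Lambda$.*

### 3.3 Properties of the Factor Estimators

From here on, constants may also depend on $k$ and $\rho$, and either version of Step 2 may be used. The factors are independent of the noise and we condition on them. With $\lambda_j(\cdot)$ the $j$-th largest eigenvalue, put

$$
\lambda^2=\lambda_{k_1}\Big(\sum_iS_iS_i^\top\Big)\wedge\lambda_{k_2}\Big(\sum_iS_i^\top S_i\Big),\qquad
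\mathcal L=\sum_i\big\|\Sigma_1^{-1/2}(\hat U_i-U_i)\Sigma_2^{-1/2}\big\|_F^2 .
$$

The loss $\mathcal L$ is also the error of the estimated common components.

**Theorem 8.** *Under Assumption 4 there are constants $K_0,K_1,K$ such that, if $n\wedge p\ge K_1$ and $\lambda^2\ge K_1(p\sqrt n+n)$, then (a) and (b) hold with probability at least $1-Ke^{-p}$.*

- *(a) Exactly $k_1$ eigenvalues of $\mathcal R_{\tilde X}(I)$, and exactly $k_2$ of $\mathcal C_{\tilde X}(I)$, exceed $1+K_0(n^{-1/2}+p^{-1})$.*
- *(b) We have $\mathcal L\le K(p+n)$ and*
$$
\|\sin\Theta(\Sigma_1^{-1/2}\hat R,\mathring R)\|\vee\|\sin\Theta(\Sigma_2^{-1/2}\hat C,\mathring C)\|\le K\Big(\frac{\sqrt p}\lambda+\frac n{\lambda^2}\Big).
$$
- *(c) Suppose also that $\operatorname{Cov}(\operatorname{vec}E)=I$. If $n$, $p$ and $\lambda^2/(p\sqrt n+n)$ tend to infinity while $k,\rho,L$ stay bounded, then*
$$
\mathcal L\le(1+o_p(1))\,(p_1k_1+p_2k_2+nk_1k_2).
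$$

**Remark 3.** The constant in (c) is the oracle constant. With $\Sigma_1,\Sigma_2$ known and Gaussian noise, the common components form a cone that is a manifold of dimension $k_1(p_1-k_1)+k_2(p_2-k_2)+nk_1k_2$. Letting their scale grow, the local asymptotic minimax theorem bounds the worst-case expected loss below by that dimension.

**Remark 4.** Pervasive factors have $\lambda^2\asymp np^2$. Part (b) then gives $(np)^{-1/2}+p^{-2}$, which is the loading rate of Chen, Fan and Zhu (2024) in their range $n\ll p^3$. At $n\asymp p$, our signal condition reads $\lambda\gtrsim p^{3/4}$. Under a hypergraph planted clique conjecture, polynomial-time methods need this exponent even for white noise (Zhang and Xia 2018).

### 3.4 Statistical Convergence of the Regression

Chen, Fan and Zhu (2024) measure the additional effect of the factors by $\Phi^*=A^*-R^{*\top}B^*C^*$. Its whitened form is $\mathring\Phi=(\mathring R^+)^\top\Phi^*\mathring C^+$, where $+$ denotes the pseudoinverse. Let $\mu_i=\langle A^*,F_i\rangle+\langle B^*,U_i\rangle$.

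**Theorem 9.** *Suppose that Assumption 4 holds, $\operatorname{Cov}(\operatorname{vec}E)\succeq\gamma I$ and $\operatorname{rank}B^*\le r$. Let the $\varepsilon_i$ be independent, centered, $\sigma$-sub-Gaussian and independent of the covariates. There are constants $K_0,K_1,K$ such that, if $p\ge K_1$, $n\ge K_1(r+k)p$ and $\nu=K_0\sigma\sqrt{p/n}$, then with probability at least $1-Ke^{-p}$,*

$$
\frac1n\sum_i\big(\langle\hat B,X_i\rangle-\mu_i\big)^2\le K\Big\{\frac{\sigma^2(r+k)p}n+\|\mathring\Phi\|_F^2\Big\}.
$$

*If $\|\mathring\Phi\|_F\le\sigma$, the same bound holds for $\|\Sigma_1^{1/2}(\hat B-B^*)\Sigma_2^{1/2}\|_F^2$.*

**Remark 5.** The first term is the rate for a rank-$(r+k)$ coefficient under a white design. The second is, up to constants, the variance with which an oracle who knows all parameters recovers $\langle\Phi^*,F_i\rangle$ from $X_i$ by least squares after whitening. It vanishes when the factors have no additional effect, and it is of order $\|\Phi^*\|_F^2/(p_1p_2)$ for pervasive whitened loadings.

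## 4 Conclusion

In a matrix factor model, factors need not be defined by large eigenvalues. They can be separated from noise with arbitrary row and column covariances, and in the square Gaussian case this takes exactly $k+2$ observations. Balancing followed by trimming performs the separation with dimension-free accuracy, after which the usual estimators behave as if the covariances were known.

The results here are theoretical, and several questions remain open. We do not know whether the distortion can be bounded independently of $p$ at $n=k+2$. The polynomial-time version needs $n\gtrsim\rho^2k^3$ and $\underline p\gtrsim k^2$, and we do not claim that these powers are optimal. Serially dependent and heavy-tailed noise are not covered.

---

# Supplementary Material

## A Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a symmetric $m\times m$ matrix $H$, let $|H|=(H^2)^{1/2}$, let $H_+$ be its positive part, and put

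$$
\tau(H)=\operatorname{Tr}(H)/m,\qquad\|H\|_{(1)}=\tau(|H|),\qquad\|H\|_{(2)}=\tau(H^2)^{1/2}.
$$

Thus $\|H\|_{(1)}\le\|H\|_{(2)}\le\|H\|\le\sqrt m\|H\|_{(2)}$. We write $\Pi_{\mathcal A}$ for the orthogonal projector onto $\mathcal A$. The constants $c,K$ may change from line to line. Set

$$
\delta=\sqrt{\rho/n},\qquad d=k/\underline p,\qquad\text{so that}\quad\eta=\delta\sqrt{pd}+d\ge\delta .
$$

The maps $\mathcal R_X$ and $\mathcal C_X$ preserve the order $\preceq$, and $\tau(P\mathcal R_X(Q))=\tau(Q\mathcal C_X(P))$. Each statement about $\mathcal R$ has a transposed version about $\mathcal C$, which we use freely.

Conditions (3), the set $\mathcal Q$ and both indices are unchanged by the substitution

$$
X_i\to G_1X_iG_2^\top,\qquad P\to G_1^{-\top}PG_1^{-1},\qquad Q\to G_2^{-\top}QG_2^{-1}.
$$

We therefore work with $Y_i=\Sigma_1^{-1/2}X_i\Sigma_2^{-1/2}=S_i+E_i$. Only the starting point of Step 1 changes: it becomes $Q=\Sigma_2$.

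Let $\mathcal U$ and $\mathcal V$ be $k$-dimensional subspaces containing the columns of $\mathring R$ and $\mathring C$. Given $(P,Q)$ satisfying (3), let $\Pi_1$ and $\Pi_2$ project onto $P^{1/2}\mathcal U$ and $Q^{1/2}\mathcal V$, and define

$$
P_-=P^{1/2}(I-\Pi_1)P^{1/2},\qquad Q_-=Q^{1/2}(I-\Pi_2)Q^{1/2},\qquad N=Q^{1/2}\mathcal C_Y(P)Q^{1/2}.
$$

The kernels of $P_-$ and $Q_-$ are $\mathcal U$ and $\mathcal V$, so $P_-S_i=0$ and $S_iQ_-=0$. Also $Q_-\in\mathcal Q$ and $\tau(N)=1$. By (3),

$$
P^{-1}\succeq\mathcal R_E(Q_-),\qquad\tfrac32Q^{-1}\succeq\mathcal C_E(P_-). \tag{6}
$$

## B Computation

The following argument is standard in operator scaling (Gurvits 2004). Define

$$
f(P,Q)=\tau(P\mathcal R_Y(Q))-\tau(\log P)-\tau(\log Q).
$$

**Lemma 10.** *Suppose there are no subspaces $\mathcal A,\mathcal B$ with $\dim\mathcal A/p_1+\dim\mathcal B/p_2>1$ and $\Pi_{\mathcal A}Y_i\Pi_{\mathcal B}=0$ for all $i$. Then Step 1 is well defined and terminates. Each sweep before termination lowers $f$ by at least $1/(8p^2)$.*

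*Proof.* Taking one subspace to be a line and the other to be the whole space shows that all inverses exist. Each update minimizes $f$ in one argument. If (3) fails, the update of $Q$ lowers $f$ by $-\tau(\log N)$. By Pinsker's inequality this is at least $\frac12\|N-I\|_{(1)}^2\ge1/(8p^2)$.

It remains to bound $f$ below. For orthonormal bases $(u_j)$ and $(v_l)$, put $w_{jl}=(np_1p_2)^{-1}\sum_i(u_j^\top Y_iv_l)^2$. By the hypothesis and the max-flow min-cut theorem, some distribution $\pi$ with uniform marginals is supported on $\{w_{jl}>0\}$. By compactness of the orthogonal groups, it can be supported on $\{w_{jl}\ge w_0\}$, with $w_0>0$ independent of the bases. Take eigenbases of $P$ and $Q$, with eigenvalues $\alpha_j$ and $\beta_l$. Then

$$
f\ge\sum_{j,l}\pi_{jl}\{w_0\alpha_j\beta_l-\log(\alpha_j\beta_l)\}\ge1+\log w_0.\qquad\blacksquare
$$

## C Properties of the Noise

Let $\bar{\mathcal R}=\mathbb E\mathcal R_E$ and $\bar{\mathcal C}=\mathbb E\mathcal C_E$. Assumption 4(a,b) and the Gaussian Poincaré inequality give

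$$
\gamma\,\tau(H)I\preceq\bar{\mathcal R}(H)\preceq L^2\tau(H)I\qquad(H\succeq0). \tag{7}
$$

To see that part (c) is only a normalization, apply Brouwer's theorem on $\{Q\succeq0:\tau(Q)=1\}$. It yields $P=\bar{\mathcal R}(Q)^{-1}$ with $\bar{\mathcal C}(P)$ proportional to $Q^{-1}$. Adjointness forces the constant of proportionality to be one. Then $P^{1/2}EQ^{1/2}$ satisfies (c), and by (7) it satisfies (a,b) with constants depending only on $(L,\gamma)$. Orthogonal factors can be absorbed into $E$.

Under (c), the map $H\mapsto\bar{\mathcal R}(H)-\gamma\tau(H)I$ preserves order, sends $I$ to $(1-\gamma)I$ and multiplies $\tau$ by $1-\gamma$. The eigenvalues of the image are therefore $1-\gamma$ times averages of those of $H$, under a kernel that preserves the uniform distribution. Jensen's inequality gives

$$
\|\bar{\mathcal R}(H)\|_\bullet\le(1-\gamma)\|H\|_\bullet\quad\text{if }\tau(H)=0, \tag{8}
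$$

for each of the norms $\|\cdot\|$, $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$.

### C.1 Concentration

Let $\mathcal E=(E_1,\dots,E_n)$, and let $\mathcal Z,\mathcal Z'$ be independent standard Gaussian arrays of the same size.

**Lemma 11.** *For a matrix-valued bilinear map $\mathcal B$ and $q\ge1$,*

$$
\big(\mathbb E\|\mathcal B(\mathcal E,\mathcal E)-\mathbb E\mathcal B(\mathcal E,\mathcal E)\|^q\big)^{1/q}\le\tfrac{\pi^2}2L^2\big(\mathbb E\|\mathcal B(\mathcal Z,\mathcal Z')\|^q\big)^{1/q}.
$$

*Proof.* The Maurey–Pisier inequality (Pisier 1986, Theorem 2.2) states that

$$
\mathbb E\varphi\big(h(\xi)-\mathbb Eh(\xi)\big)\le\mathbb E\varphi\big(\tfrac\pi2Dh(\xi)\xi'\big)
$$

for convex $\varphi$, integrable locally Lipschitz $h$, and independent standard Gaussian vectors $\xi,\xi'$. Write $\mathcal E=\psi(\xi)$ with $\psi$ being $L$-Lipschitz, and take $h=\mathcal B(\psi,\psi)$. Then $Dh\,\xi'=\mathcal B(\mathcal E,D\psi\,\xi')+\mathcal B(D\psi\,\xi',\mathcal E)$.

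Given $\xi$, the vector $D\psi\,\xi'$ is centered Gaussian with covariance at most $L^2I$. By Jensen's inequality it may be replaced by $L\mathcal Z'$. Given $\mathcal Z'$, each term is linear in $\mathcal E$ and centered, so the same two steps replace $\mathcal E$ by $\frac\pi2L\mathcal Z$. ∎

**Lemma 12.** *Let $\delta\le1$. Each of the following statements holds with probability at least $1-e^{-p}$.*

- *(a) For a fixed symmetric $H$, $\|\mathcal R_E(H)-\bar{\mathcal R}(H)\|\le K\delta\|H\|$.*
- *(b) For all symmetric $H$, $\|\mathcal R_E(H)-\bar{\mathcal R}(H)\|_{(2)}\le K\delta\|H\|_{(2)}$.*
- *(c) For a fixed subspace $\mathcal F\subseteq\mathbb R^n$ and all unit $g\in\mathcal F$, $\|E(g)\|^2\le K(p+\dim\mathcal F)$.*
- *(d) $\|T_E(I)\|\le K(p\sqrt n+n)$.*

*Proof.* For (a), (b) and (d), Lemma 11 and Markov's inequality reduce the claim to a bound on the $L^{2p}$ norm of the decoupled Gaussian expression.

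(a) Write $\sum_iZ_iHZ_i'^\top=[Z_1,\dots,Z_n]M$. The matrix $M$ is independent of $\mathcal Z$, has rank at most $p_1$, and has norm at most $\|H\|\,\|[Z_1',\dots,Z_n']\|$. The $L^{2p}$ norm is thus at most $K\|H\|\sqrt p(\sqrt{np_2}+\sqrt p)$. Divide by $np_2$.

(b) We use Pisier's moment argument; see Franks et al. (2021, Appendix A). For a word $\mathbf i\in\{1,\dots,n\}^{2p}$, let

$$
w(\mathbf i)=\mathbb E\operatorname{Tr}(Z_{i_1}Z_{i_2}^\top\cdots Z_{i_{2p-1}}Z_{i_{2p}}^\top),\qquad w_*=\mathbb E\operatorname{Tr}(Z_1Z_1^\top)^p\le p(Kp)^p.
$$

Wick's formula gives $w(\mathbf i)\ge0$, and Hölder's inequality gives $w(\mathbf i)\le w_*$. Since $\sum_iZ_i$ has the law of $\sqrt nZ_1$, we have $\sum_{\mathbf i}w(\mathbf i)=n^pw_*$. Hence

$$
\mathbb E\Big\|\sum_iZ_i\otimes Z_i'\Big\|^{2p}\le\sum_{\mathbf i}w(\mathbf i)^2\le n^pw_*^2 .
$$

The $L^{2p}$ norm is at most $Kp\sqrt n$. Passing to the normalized norms divides this by $n\sqrt{p_1p_2}$, which gives $K\delta$.

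(c) For unit $g,x,z$, the variable $x^\top E(g)z$ is a centered $L$-Lipschitz function of a Gaussian vector. Apply Gaussian concentration and a union bound over nets of the three spheres.

(d) We have $\mathbb ET_E(I)=p_2I$. The decoupled matrix $T'$ has blocks $Z_jZ_i'^\top$ and is Gaussian given $\mathcal Z'$. By Bandeira, Boedihardjo and van Handel (2023, Corollary 2.2 and Lemma 2.5), a centered Gaussian $m\times m$ matrix satisfies

$$
\mathbb P\big\{\|T'\|>K(\varsigma+v\log^{3/2}m+vt)\big\}\le e^{-t^2}.
$$

Here $\varsigma^2=\|\mathbb ET'T'^\top\|\vee\|\mathbb ET'^\top T'\|$, and $v^2$ is the norm of the covariance of the entries. Conditionally on $\mathcal Z'$,

$$
\mathbb ET'T'^\top=n\,[\langle Z_i',Z_j'\rangle]_{ij}\otimes I,\qquad\mathbb ET'^\top T'=p_1I_n\otimes\sum_iZ_i'Z_i'^\top,\qquad v^2=\Big\|\sum_iZ_i'^\top Z_i'\Big\|.
$$

In $L^{2p}$, therefore, $\varsigma\le K(p\sqrt n+n)$ and $v\le K\sqrt{np}$. The claim follows because $\log^{3/2}(np)+\sqrt p\le K(\sqrt p+\sqrt{n/p})$. ∎

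When these bounds hold, with $\mathcal F=\mathbb R^n$ and $\eta\le1$, they have three consequences:

$$
\|\mathcal R_E(|H|)\|\le L^2\|H\|_{(1)}+K\delta\sqrt p\,\|H\|_{(2)}, \tag{9}
$$

$$
\|\mathcal R_E(H)\|\le Kk(p+n)/(np_2)\le K\eta\quad\text{if }H\succeq0,\ \operatorname{Tr}H\le2k, \tag{10}
$$

$$
\|T_E(H)\|\le np_2\|\mathcal R_E(|H|)\|. \tag{11}
$$

Inequality (9) follows from (7) and (b). For (10), apply (c) to each eigenvector of $H$. Inequality (11) holds for any array, because Cauchy–Schwarz gives

$$
\Big|\sum_{i,j}x_i^\top E_jHE_i^\top x_j\Big|\le\sum_{i,j}x_i^\top E_j|H|E_j^\top x_i .
$$

### C.2 Balancing the Noise Alone

The next lemma is a factor-free bound of the kind proved by Franks et al. (2021) for the matrix normal model. We need it under Assumption 4 and without logarithms, so we include a proof. Concentration of a constrained solution is also used by He and Cheng (2026).

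**Lemma 13.** *If $\delta\le c$, then with probability at least $1-Ke^{-p}$ there are $P_0,Q_0$ with*

$$
\mathcal R_E(Q_0)=P_0^{-1},\qquad\mathcal C_E(P_0)=Q_0^{-1},\qquad\|P_0-I\|\vee\|Q_0-I\|\le K\delta .
$$

*Proof.* Let $J(M)=M^{-1}/\tau(M^{-1})$. For small $a$ and $\|M-I\|\le2a$, the derivative of $J$ at $M$ differs from $H\mapsto-H+\tau(H)I$ by $O(a)$, in both $\|\cdot\|$ and $\|\cdot\|_{(2)}$. Fix $a$, depending on $\gamma$, so that on this set

$$
\|J(M)-J(M')\|_{(2)}\le(1+\tfrac\gamma4)\|M-M'\|_{(2)},\qquad\|J(M)-I\|\le(1+\tfrac\gamma4)\|M-I\|+|\tau(M)-1|. \tag{12}
$$

In either dimension, let $\operatorname{proj}$ be the Frobenius projection onto the convex set $\mathcal K=\{H=H^\top:\tau(H)=1,\ \|H-I\|\le a\}$.

*A constrained fixed point.* Let $\mathcal G$ be the set of arrays satisfying Lemma 12(a) for $H=I$, Lemma 12(b), and their transposed versions. On $\mathcal G$ we have $\|\mathcal R_E(Q)-I\|\le2a$ for $Q\in\mathcal K$. By (8) and (12), the map

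$$
(P,Q)\mapsto\big(\operatorname{proj}J(\mathcal R_E(Q)),\ \operatorname{proj}J(\mathcal C_E(P))\big)
$$

is a contraction of $\mathcal K\times\mathcal K$ for the maximum of the two $\|\cdot\|_{(2)}$ distances. Its ratio is at most $(1+\gamma/4)(1-\gamma+K\delta)\le1-\gamma/2$. Let $(P_0,Q_0)$ be its fixed point.

*The fixed point concentrates.* On $\mathcal G$ we have $\|[E_1,\dots,E_n]\|^2\le2np_2$. So for two arrays in $\mathcal G$ and $Q\in\mathcal K$,

$$
\|\mathcal R_E(Q)-\mathcal R_{E'}(Q)\|_{(2)}\le K\|\mathcal E-\mathcal E'\|_F/\sqrt{np_1p_2}.
$$

The fixed points obey the same bound with a larger constant. Thus $P_0$ and $Q_0$ are $K(n\underline p)^{-1/2}$-Lipschitz on $\mathcal G$ in Frobenius norm. Extend them to all arrays by Kirszbraun's theorem, followed by $\operatorname{proj}$.

Gaussian concentration for $z^\top Q_0z$ and a net give $\|Q_0-\mathbb EQ_0\|\le K\delta$ with probability at least $1-e^{-p}$. Apply Lemma 12(a) to the deterministic matrix $\mathbb EQ_0$. Since order preservation gives $\|\mathcal R_E(H)\|\le\|\mathcal R_E(I)\|\|H\|$, and likewise for $\bar{\mathcal R}$, we obtain

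$$
\|\mathcal R_E(Q_0)-\bar{\mathcal R}(Q_0)\|\le K\delta .
$$

The same holds for $\mathcal C_E(P_0)$.

*The constraint is inactive.* Put $b=\|P_0-I\|\vee\|Q_0-I\|\le a$. By the last display, (8) and (12),

$$
\|J(\mathcal R_E(Q_0))-I\|\vee\|J(\mathcal C_E(P_0))-I\|\le(1-\gamma/2)b+K\delta\le a.
$$

Both projections therefore act as the identity, and $b\le2K\delta/\gamma$. It follows that $\mathcal R_E(Q_0)=t_1P_0^{-1}$ and $\mathcal C_E(P_0)=t_2Q_0^{-1}$. Adjointness gives $t_1=t_2=1+O(\delta)$. Replace $P_0$ by $P_0/t_1$. ∎

## D Theoretical Analysis of Balancing and Trimming

Assume $\eta\le c$. We work on the event of Lemma 13 and of Lemma 12, with $H=I$ in (a) and $\mathcal F=\mathbb R^n$ in (c), including the transposed versions. The rest of this section is deterministic. The main lemma describes how factors can affect Step 1, and it is proved in Section D.2.

**Lemma 14.** *Let $(P,Q)$ satisfy (3). After replacing it by $(P/s,sQ)$ for a suitable $s>0$,*

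$$
P\preceq2I,\qquad Q\preceq2I,\qquad\|\mathcal R_E(|Q_--Q_0|)\|\vee\|\mathcal C_E(|P_--P_0|)\|\le K\eta .
$$

### D.1 Proof of Theorem 6

*Termination.* Suppose that $\mathcal A,\mathcal B$ violate the hypothesis of Lemma 10, with relative dimensions $a+b>1$. By symmetry assume $b>1/2$. The space $\mathcal B'=\mathcal B\cap\mathcal V^\perp$ has relative dimension $b'\ge b-d\ge1/4$, and $\Pi_{\mathcal A}E_i\Pi_{\mathcal B'}=0$. Since $a\ge1/p$, we have $1-b'\le a+d\le a(1+pd)$. Apply Lemma 12(a) to $I$ and Lemma 12(b) to $I-\Pi_{\mathcal B'}$. Together with (7), this gives

$$
0=\tau\big(\Pi_{\mathcal A}\mathcal R_E(\Pi_{\mathcal B'})\big)\ge\gamma ab'-K\delta a-K\delta\sqrt{a(1-b')}\ge a(\gamma/4-K\eta)>0.
$$

This is a contradiction, so Step 1 terminates.

Rescale its output as in Lemma 14. This multiplies $\hat\Sigma_1$ by $s$ and $\hat\Sigma_2$ by $1/s$. Lemmas 13 and 14 give

$$
\|\mathcal R_E(Q_-)-I\|\le K\eta. \tag{13}
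$$

*No trimming removes much noise.* Let $Q'=Q^{1/2}(I-D)Q^{1/2}$, where $D$ is a projector of rank at most $k$. Let $D'$ project onto the sum of the ranges of $D$ and $\Pi_2$, and put $Q''=Q^{1/2}(I-D')Q^{1/2}$. Then $Q''\preceq Q'$ and $S_iQ''=0$. Moreover $Q_--Q''\succeq0$ has trace at most $2k$. By (10) and (13),

$$
\mathcal R_Y(Q')\succeq\mathcal R_E(Q'')\succeq(1-K\eta)I. \tag{14}
$$

Such $Q'$ are the extreme points of $\mathcal Q$, so (14) holds on all of $\mathcal Q$.

*One trimming has a small index.* The weight $Q_-$ annihilates the factors. By Lemma 12(c) and (13),

$$
k\,\theta(Q_-)\le Kk(p+n)/(np_2)\le K\eta .
$$

Next write $Q_-=I+(Q_0-I)+(Q_--Q_0)$. Lemma 12(d), inequality (11) and Lemmas 13 and 14 give $\|T_E(Q_-)\|\le Knp_2\eta$. Hence $\bar\theta(Q_-)\le K\eta$. It follows that $k\theta(\hat Q)\le K\eta$ in the exact version and $k\theta(\hat Q)\le Kk\eta$ in the relaxed version.

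*A small index leaves little of the factors.* Fix $x$. The linear map $g\mapsto S(g)^\top x$ takes values in $\mathcal V$. So there is an orthonormal basis $g_1,\dots,g_n$ with $S(g_j)^\top x=0$ for $j>k$. Expand

$$
\sum_iY_i\hat QY_i^\top=\sum_jY(g_j)\hat QY(g_j)^\top .
$$

In the quadratic form at $x$, the first $k$ terms are controlled by the index and the others contain only noise. Therefore

$$
\{1-k\theta(\hat Q)\}\,x^\top\mathcal R_Y(\hat Q)x\le x^\top\mathcal R_E(\hat Q)x\le x^\top\mathcal R_E(Q)x\le(1+K\eta)\|x\|^2 .
$$

The last step uses (13), and (10) for $Q-Q_-$. With (14), this proves the bound for $\hat\Sigma_1$. The proof for $\hat\Sigma_2$ is the same. ∎

### D.2 Proof of Lemma 14

*Deleting the factors costs little mass.* Define

$$
M_i=(I-\Pi_1)P^{1/2}Y_iQ^{1/2}(I-\Pi_2)=(I-\Pi_1)P^{1/2}E_iQ^{1/2}(I-\Pi_2).
$$

By (3), $\mathcal R_M(I)\preceq I$ and $\mathcal C_M(I)\preceq(I-\Pi_2)N(I-\Pi_2)$. Their common normalized trace is at least $1-\tau(\Pi_1)-\tau(\Pi_2N)\ge1-3d$. Since $\|N-I\|_{(1)}\le d$, we get

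$$
\|\mathcal R_M(I)-I\|_{(1)}\le3d,\qquad\|\mathcal C_M(I)-I\|_{(1)}\le5d. \tag{15}
$$

*Reduction to scalars.* Put $E_i^0=P_0^{1/2}E_iQ_0^{1/2}$. Then $\mathcal R_{E^0}(I)=I$ and $\mathcal C_{E^0}(I)=I$. By Lemma 13, the bound of Lemma 12(b) also holds for $E^0$. Diagonalize

$$
\mathbf a=P_0^{-1/2}P_-P_0^{-1/2}=\sum_j\alpha_ju_ju_j^\top,\qquad\mathbf b=Q_0^{-1/2}Q_-Q_0^{-1/2}=\sum_l\beta_lv_lv_l^\top.
$$

Draw a pair $(j,l)$ with probability $(np_1p_2)^{-1}\sum_i(u_j^\top E_i^0v_l)^2$. Write $\mathsf E$ for this expectation, and let $\alpha=\alpha_j$ and $\beta=\beta_l$. Both marginals are uniform. For any function $h$ of $l$,

$$
\mathsf E[h\mid j]=u_j^\top\mathcal R_{E^0}\Big(\sum_lh_lv_lv_l^\top\Big)u_j. \tag{16}
$$

By (8) and Lemma 12(b), a function of $j$ and a function of $l$ therefore have correlation at most $1-\gamma+K\delta\le1-\gamma/2$ in absolute value.

By polar decomposition, $M_i$ equals $\mathbf a^{1/2}E_i^0\mathbf b^{1/2}$ up to orthogonal factors that do not depend on $i$. So the numbers $\mathsf E[\alpha\beta\mid j]$ are the diagonal entries of $\mathcal R_M(I)$ in some orthonormal basis, and similarly for $l$. Then (15) gives

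$$
\mathsf E\big|\mathsf E[\alpha\beta-1\mid j]\big|\le3d,\qquad\mathsf E\big|\mathsf E[\alpha\beta-1\mid l]\big|\le5d. \tag{17}
$$

*A bounded test function.* Let $\phi=(\alpha-1)/(\alpha+1)$ and $\chi=(\beta-1)/(\beta+1)$. Both lie in $[-1,1]$, and

$$
(\alpha\beta-1)(\phi+\chi)=\tfrac12(\alpha+1)(\beta+1)(\phi+\chi)^2\ge\tfrac12(\phi+\chi)^2 .
$$

Hence (17) yields $\mathsf E(\phi+\chi)^2\le16d$.

The rescaling $(P/s,sQ)$ preserves (3) and (17). As $s$ runs over $(0,\infty)$, the difference $\mathsf E\phi-\mathsf E\chi$ changes sign. Choose $s$ so that $\mathsf E\phi=\mathsf E\chi$. The correlation bound then gives

$$
16d\ge4(\mathsf E\phi)^2+\tfrac\gamma2(\operatorname{Var}\phi+\operatorname{Var}\chi)\ge\tfrac\gamma2(\mathsf E\phi^2+\mathsf E\chi^2). \tag{18}
$$

*Upper bounds on $P$ and $Q$.* We have $Q_-\succeq Q_0-H$, where $H=Q_0^{1/2}(I-\mathbf b)_+Q_0^{1/2}$. Since $(1-\beta)_+\le2|\chi|$, (18) gives $\|H\|_{(2)}\le K\sqrt d$. By (9), $\|\mathcal R_E(H)\|\le K\sqrt\eta$. Thus $\mathcal R_E(Q_-)\succeq0.9I$ for small $c$, and likewise $\mathcal C_E(P_-)\succeq0.9I$. By (6), $P$ and $Q$ are both at most $\frac53I$.

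Now $\alpha,\beta\le2$, so (18) gives

$$
\mathsf E(\alpha-1)^2+\mathsf E(\beta-1)^2\le Kd. \tag{19}
$$

Rescale once more, by a factor $1+O(\sqrt d)$, so that $\mathsf E\beta=1$. Then (17) and (19) still hold, and $P,Q\preceq2I$.

*A trace-norm bound.* Put $a=\alpha-1$ and $b=\beta-1$. Then $\alpha\beta-1=a+b+ab$, and $\mathsf E|ab|\le Kd$ by (19). So (17) gives

$$
\mathsf E|a|\le\mathsf E\big|\mathsf E[b\mid j]\big|+Kd,\qquad\mathsf E|b|\le\mathsf E|a|+Kd.
$$

Since $\tau(\mathbf b-I)=0$, it follows from (16), (8) and Lemma 12(b) that

$$
\mathsf E\big|\mathsf E[b\mid j]\big|\le\|\mathcal R_{E^0}(\mathbf b-I)\|_{(1)}\le(1-\gamma)\mathsf E|b|+K\delta\sqrt d .
$$

Combining the three inequalities gives $\mathsf E|a|+\mathsf E|b|\le K\eta$.

We have shown that $\|Q_--Q_0\|_{(1)}\le K\eta$ and $\|Q_--Q_0\|_{(2)}\le K\sqrt d$, and the same for $P_--P_0$. Inequality (9) completes the proof. ∎

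### D.3 Proof of Proposition 7

After the first update of $P$,

$$
f=1+\tau(\log\mathcal R_Y(\Sigma_2))-\tau(\log\Sigma_2)\le1+\log\{K\Lambda\operatorname{cond}(\Sigma_2)\}.
$$

The value of $f$ is unchanged by the rescaling in Lemma 14, so at termination $f\ge1-2\log2$. Lemma 10 bounds the number of sweeps.

In Step 2, regard $\bar\theta$ as a function of $D$. Its sublevel sets are convex, and a leading generalized eigenvector supplies a separating hyperplane. We have $1/n\le\bar\theta\le1$, where the upper bound is the Cauchy–Schwarz step behind (11). By (14), and (11) for the array $Y$, the function is $K\Lambda$-Lipschitz.

The feasible set has Frobenius diameter at most $2\sqrt k$ and contains the ball of radius $1/(2p_2)$ around $kI/(2p_2)$. Shrinking this ball toward a minimizer shows that the points within a factor of two of the minimum contain a ball of radius $c/(np^2\Lambda)$. The ellipsoid method therefore visits such a point within $O(p^4\log(np\Lambda))$ iterations. ∎

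## E Proof of Theorem 5

### E.1 Sufficiency of $k+2$ Matrices

Put $q=p-k$. In this subsection, $\kappa$ denotes a finite random quantity that may change from line to line. It depends only on $(n,p,k)$, the noise and $(\mathcal U,\mathcal V)$. By rotation invariance, its law does not depend on the parameters.

*Genericity.* We use the dimension count behind Schofield (1992). Suppose

$$
nab>a(p-a)+b(q-b).
$$

Consider the arrays with $\Pi_{\mathcal A}E_i\Pi_{\mathcal B}=0$ for all $i$, for some $\mathcal A\subseteq\mathbb R^p$ and $\mathcal B\subseteq\mathcal V^\perp$ of dimensions $a$ and $b$. They form a smooth image of a manifold of dimension $np^2-nab+a(p-a)+b(q-b)<np^2$, so they have probability zero. By compactness of the Grassmannians,

$$
\sum_i\|\Pi_{\mathcal A}E_i\Pi_{\mathcal B}\|_F^2\ge1/\kappa\quad\text{for all such }\mathcal A,\mathcal B. \tag{20}
$$

We need two cases.

- For $(a,b)=(m,q-m)$ with $1\le m\le q-2$, the condition reads $(n-2)(q-m)>k$.
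- For $(a,b)=(1,q-k)$, it reads $(n-k)(p-2k)>p-1$.

Both hold when $n\ge k+2$ and $p\ge4k+2$. The second case says that $\Pi_{\mathcal V^\perp}[E_1^\top x,\dots,E_n^\top x]$ has rank greater than $k$ for every $x\ne0$. By compactness its $(k+1)$-th singular value satisfies

$$
\sigma_{k+1}\big(\Pi_{\mathcal V^\perp}[E_1^\top x,\dots,E_n^\top x]\big)\ge\|x\|/\kappa. \tag{21}
$$

*The weights are well conditioned away from the loadings.* The matrix $Y_1$ is almost surely invertible, so Lemma 10 applies and Step 1 terminates. Let $\alpha_1\le\dots\le\alpha_q$ and $\beta_1\le\dots\le\beta_q$ be the nonzero eigenvalues of $P_-$ and $Q_-$. Let $v_l\in\mathcal V^\perp$ be the eigenvectors of $Q_-$. Let $\pi_1\ge\dots\ge\pi_p$ be the eigenvalues of $P$, with eigenvectors $u_j$. Define the masses

$$
m_{jl}=\frac{\pi_j\beta_l}{np}\sum_i(u_j^\top E_iv_l)^2 .
$$

Each row sum is at most one, by (6). The $l$-th column sum is $\tilde v_l^\top N\tilde v_l$, where $\tilde v_l=\beta_l^{1/2}Q^{-1/2}v_l$. These $q$ vectors are orthonormal, since $\sum_l\tilde v_l\tilde v_l^\top=I-\Pi_2$. By (3), any $m$ columns therefore carry mass at least $m-1/2$.

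Let $m\le q-2$. The block $\{j\ge m,\ l\le m\}$ has mass at least $(m-\frac12)-(m-1)=\frac12$. Hence $\pi_m\beta_m\ge1/\kappa$. The block $\{j\le m,\ l>m\}$ has mass at most $p$, so (20) gives $\pi_m\beta_{m+1}\le\kappa$. Thus $\beta_{m+1}\le\kappa\beta_m$, and so $\beta_{q-1}\le\kappa\beta_1$.

In the transposed argument, the slack $1/2$ moves from the column sums to the row sums and nothing else changes. It gives $\alpha_{q-1}\le\kappa\alpha_1$.

The array $P^{1/2}Y_iQ^{1/2}/\sqrt{np}$ has squared Frobenius norm $p$. Delete the ranges of $\Pi_1$ and $\Pi_2$, the column direction $\tilde v_q$, and the corresponding row direction for $\alpha_q$. By (3), what remains has squared norm at least $p-2k-\frac52>1$. It is also at most $\kappa\alpha_{q-1}\beta_{q-1}$. Hence $\alpha_1\beta_1\ge1/\kappa$.

Finally, (6) and (21), with its transposed version, give $\|P\|\le\kappa/\beta_1$ and $\|Q\|\le\kappa/\alpha_1$. Altogether,

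$$
\alpha_q\le\kappa\alpha_1,\qquad\beta_q\le\kappa\beta_1,\qquad1/\kappa\le\alpha_1\beta_1\le\kappa. \tag{22}
$$

*The estimator.* In the original coordinates, define

$$
h(x)=\sigma_{k+1}^2\big(Q^{1/2}[X_1^\top x,\dots,X_n^\top x]\big).
$$

For any matrix $M$,

$$
\sigma_{k+1}((I-\Pi_2)M)\le\sigma_{k+1}(M)\le\|(I-\Pi_2)M\|.
$$

Apply this in whitened coordinates, where $I-\Pi_2$ removes the factors. By (21) and (22), $h(x)$ is within a factor $\kappa$ of $\beta_1x^\top\Sigma_1x$ for all $x$.

Choose $\hat\Sigma_1$ from a countable dense set to minimize $\sup_{x\ne0}|\log\{h(x)/x^\top\hat\Sigma_1x\}|$ to within one. Then $\hat\Sigma_1$ is within a factor $\kappa$ of $\beta_1\Sigma_1$. The transposed construction gives $\hat\Sigma_2$ within a factor $\kappa$ of $\alpha_1\Sigma_2$. By (22), $\hat\Sigma_2\otimes\hat\Sigma_1$ has $\mathcal D\le\kappa$, which proves the first claim.

The statistic $\sum_i\|\hat\Sigma_1^{-1/2}X_i\hat\Sigma_2^{-1/2}\|_F^2$ is within a factor $\mathcal D$ of $\sum_i\|S_i+E_i\|_F^2$. Rejecting when it exceeds $\sqrt s$ shows that $e(s)\to0$. ∎

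### E.2 Insufficiency of $k+1$ Matrices

Take $n=k+1$. Draw unit vectors $v\in\mathbb R^p$ and $g\in\mathbb R^n$ uniformly, and a standard Gaussian $p\times n$ matrix $\Xi$, all independent. For $0<\epsilon<1$, let

$$
\Sigma_1=I,\qquad\Sigma_2^{1/2}=I-(1-\epsilon)vv^\top,\qquad R^*F_iC^{*\top}=\sqrt{1-\epsilon^2}\;\Xi(I-gg^\top)e_iv^\top,
$$

where $e_i$ is the $i$-th coordinate vector. This is a prior on parameters with $k_1=k$ and $k_2=1$. Comparing conditional covariances given $(v,g)$ shows that the marginal law $\mathbb P_\epsilon$ of the data is that of

$$
\Gamma_\epsilon(\mathcal Z,v,g)=\big(Z_i-(1-\epsilon)g_iZ(g)vv^\top\big)_{i\le n}.
$$

We claim that $\Gamma_0$ is a submersion almost everywhere. Its derivative in $\mathcal Z$ has range $\{\mathcal X:X(g)v=0\}$, which has codimension $p$. A tangent vector $(\dot v,\dot g)$ produces a derivative $\dot{\mathcal X}$ with

$$
\dot X(g)v=-Z(g)\dot v-Z(\dot g)v.
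$$

These vectors range over the span of $p+n-2\ge p$ independent standard Gaussian vectors. That span is almost surely $\mathbb R^p$, which proves the claim.

Near a regular point, append coordinates to $\Gamma_\epsilon$ to obtain local diffeomorphisms that converge in $C^1$ as $\epsilon\to0$. By the change of variables formula, the image of a continuous density with compact support near that point converges in $L^1$. Finite sums of such functions are dense in $L^1$. Therefore $\mathbb P_\epsilon\to\mathbb P_0$ in total variation, and $\mathbb P_0$ has a Lebesgue density.

Under $\mathbb P_\epsilon$ we have $\operatorname{cond}(\Sigma)=\epsilon^{-2}$. So $\mathcal D\le t$ forces $\operatorname{cond}(\hat\Sigma)\ge(t\epsilon)^{-2}$. This event has vanishing probability under $\mathbb P_0$, hence under $\mathbb P_\epsilon$, as $\epsilon\to0$. Thus $\sup\mathbb P(\mathcal D>t)=1$.

For testing, note that $\|S_1\|_F\to\infty$ in probability as $\epsilon\to0$. The null hypothesis contains the standard Gaussian law $\mathbb P_1$. Hence, for every $s$,

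$$
e(s)\ge1-\|\mathbb P_0-\mathbb P_1\|_{\rm TV}>0,
$$

because $\mathbb P_0$ has a density. For $n<k+1$, keep only the first $n$ matrices of this construction. ∎

## F Proof of Theorem 8

Put $\zeta=n^{-1/2}+p^{-1}$ and $\omega^2=np\zeta/\lambda^2$. Both are small by assumption, and $p+n\le np\zeta=\omega^2\lambda^2$. Step 3 commutes with orthogonal transformations. By Theorem 6 and polar decomposition, we may therefore write

$$
\tilde X_i=G_1Y_iG_2=\tilde S_i+\tilde E_i,\qquad G_j=G_j^\top,\qquad\|G_j-I\|\le K\zeta .
$$

Errors in these coordinates and in the coordinates of $Y$ agree up to a factor $1+K\zeta$.

Let $\mathbf X=[\tilde X_1,\dots,\tilde X_n]$, and define $\mathbf S$ and $\mathbf E$ likewise. Let $\mathcal F\subseteq\mathbb R^n$ be the span of the $k_1k_2$ factor series. The rows of $\mathbf S$ lie in $\mathcal F\otimes\mathbb R^{p_2}$. Lemma 12(a,c) gives

$$
\|\mathbf E\mathbf E^\top-np_2I\|\le Knp\zeta,\qquad\|\mathbf E(\Pi_{\mathcal F}\otimes I)\|\le K\sqrt p,\qquad\|\mathbf E(I\otimes V)\|\le K\sqrt{p+n}\,\|V\|, \tag{23}
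$$

where the last bound holds for all $V$ of rank at most $2k$.

*Initial estimates.* Let $H$ project onto the row space of $\mathbf S$. Then

$$
\mathbf X\mathbf X^\top=(\mathbf S+\mathbf EH)(\mathbf S+\mathbf EH)^\top+\mathbf E(I-H)\mathbf E^\top .
$$

By (23), the second term is within $Knp\zeta$ of $np_2I$. The first has rank $k_1$, its nonzero eigenvalues are at least $\lambda^2/4$, and its range is within angle $K\sqrt p/\lambda$ of that of $\mathbf S$. Weyl's inequality proves (a). The Davis–Kahan theorem puts $W_1$ within angle $K\omega$ of the range of $\mathbf S$. The same holds for $W_2$.

*The projection step.* Let $\mathbf X',\mathbf S',\mathbf E'$ be $\mathbf X,\mathbf S,\mathbf E$ multiplied on the right by $I\otimes W_2W_2^\top$. Then

$$
\mathbf S'\mathbf S'^\top\succeq(1-K\omega^2)\mathbf S\mathbf S^\top,\qquad\|\mathbf E'\|\le K\sqrt{p+n}. \tag{24}
$$

Let $H'$ project onto the row space of $\mathbf S'$, so that $\mathbf E'H'=\mathbf EH'$. Let $\hat\Pi_1=V_1V_1^\top$ and $\hat H$ project onto the leading $k_1$ left and right singular vectors of $\mathbf X'$. Then

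$$
(I-\hat\Pi_1)\mathbf S'=(I-\hat\Pi_1)\mathbf X'(I-\hat H)H'-(I-\hat\Pi_1)\mathbf EH'.
$$

Weyl's inequality gives $\|(I-\hat\Pi_1)\mathbf X'\|\le\|\mathbf E'\|$. Wedin's theorem gives $\|(I-\hat H)H'\|\le K\|\mathbf E'\|/\lambda$. Hence

$$
\|(I-\hat\Pi_1)\mathbf S'\|_F\le\|\mathbf EH'\|_F+K(p+n)/\lambda. \tag{25}
$$

The range of $H'$ lies in $\mathcal F\otimes\mathbb R^{p_2}$, so $\|\mathbf EH'\|_F\le K\sqrt p$. Dividing (25) by $\sigma_{k_1}(\mathbf S')\ge\lambda/2$ gives the loading bound in (b). The bound for $\hat\Pi_2=V_2V_2^\top$ is symmetric.

*The loss.* The error of the common component has the orthogonal decomposition

$$
\hat\Pi_1\tilde X_i\hat\Pi_2-\tilde S_i=\hat\Pi_1\tilde E_i\hat\Pi_2-(I-\hat\Pi_1)\tilde S_i-\hat\Pi_1\tilde S_i(I-\hat\Pi_2). \tag{26}
$$

Let $\Pi_1^*,\Pi_2^*$ project onto the ranges of $\mathring R,\mathring C$. Let $H_1^*,H_2^*$ project onto the row spaces of $[S_1,\dots,S_n]$ and $[S_1^\top,\dots,S_n^\top]$. Define

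$$
\ell_0^2=\sum_i\|\Pi_1^*E_i\Pi_2^*\|_F^2,\qquad\ell_1=\|[E_1,\dots,E_n]H_1^*\|_F,\qquad\ell_2=\|[E_1^\top,\dots,E_n^\top]H_2^*\|_F .
$$

The matrices $\hat\Pi_jG_j-\Pi_j^*$ have rank at most $2k$ and norm at most $K(\zeta+\omega)$. By Lemma 12(c), the first term of (26), taken over all $i$, has Frobenius norm at most $\ell_0+K(\zeta+\omega)\sqrt{p+n}$.

The range of $H'$ is the image of the range of $H_1^*$ under $I\otimes W_2W_2^\top G_2$. On that range, this map is within $K(\zeta+\omega)$ of the identity. So $\|H'-H_1^*\|\le K(\zeta+\omega)$, and both ranges lie in $\mathcal F\otimes\mathbb R^{p_2}$. By (23)–(25), the second term of (26) has norm at most $\ell_1+K(\zeta+\omega)\sqrt{p+n}$. The third is bounded in the same way with $\ell_2$.

Each $\ell_j$ is at most $K\sqrt{p+n}$ by Lemma 12(c). Therefore

$$
\mathcal L\le\ell_0^2+\ell_1^2+\ell_2^2+K(\zeta+\omega)(p+n),
$$

which completes (b).

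The $\ell_j$ are norms of deterministic orthogonal projections of $\mathcal E$, of ranks $nk_1k_2$, $p_1k_1$ and $p_2k_2$. If $\operatorname{Cov}(\operatorname{vec}E)=I$, then $\mathbb E\ell_j^2$ equals the rank, while $\operatorname{Var}\ell_j\le L^2$ by the Poincaré inequality. This proves (c). ∎

## G Proof of Theorem 9

We follow the nuclear-norm analysis of Negahban and Wainwright (2011), treating the factor directions separately as Kelner et al. (2024) do for the Lasso. Keep the notation of Section F; neither $\|G_j-I\|\le K\zeta$ nor (23) used the signal condition.

Since $\langle\Phi^*,F_i\rangle=\langle\mathring\Phi,S_i\rangle$, we can write

$$
\mu_i=\langle\Theta,\tilde X_i\rangle+b_i,\qquad\Theta=G_1^{-1}\big(\Sigma_1^{1/2}B^*\Sigma_2^{1/2}+\mathring\Phi\big)G_2^{-1},\qquad b_i=-\langle\mathring\Phi,E_i\rangle .
$$

The matrix $\Theta$ has rank at most $m=r+k$. Program (5) is ordinary nuclear-norm regression on the $\tilde X_i$. Let $\Delta$ be its error relative to $\Theta$, let $\mathfrak X(\Delta)=(\langle\Delta,\tilde X_i\rangle)_{i\le n}$, and put $D=\|\mathfrak X(\Delta)\|/\sqrt n$. Define $\mathfrak E$ in the same way from the $\tilde E_i$. The two operators agree after projection onto $\mathcal F^\perp$. Each probability bound below fails with probability at most $Ke^{-p}$.

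*Curvature.* We use the matrix deviation inequality (Liaw et al. 2017). Let $\Xi$ have $n$ independent isotropic sub-Gaussian rows, and let $\mathcal T$ be a bounded symmetric set with Gaussian width $w(\mathcal T)$. Then, with probability at least $1-2e^{-u^2}$,

$$
\sup_{t\in\mathcal T}\big|\|\Xi t\|-\sqrt n\|t\|\big|\le K\Big\{w(\mathcal T)+u\sup_{t\in\mathcal T}\|t\|\Big\}.
$$

Put $\Omega=\operatorname{Cov}(\operatorname{vec}E)$, so that $\gamma I\preceq\Omega\preceq L^2I$. Take the rows to be $\Omega^{-1/2}\operatorname{vec}E_i$, and take $\mathcal T$ to be the image of the nuclear unit ball under $\Omega^{1/2}$. Its width is at most $K\sqrt p$. This gives, for all $\Delta$,

$$
\|\mathfrak E(\Delta)\|\ge c\sqrt n\|\Delta\|_F-K\sqrt p\|\Delta\|_* .
$$

Lemma 12(c) gives $\|\Pi_{\mathcal F}\mathfrak E(\Delta)\|\le K\sqrt p\|\Delta\|_*$. Hence

$$
\|\Delta\|_F\le KD+K\sqrt{p/n}\,\|\Delta\|_*. \tag{27}
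$$

*Noise.* Sub-Gaussian tail bounds give $\|\Pi_{\mathcal F}\varepsilon\|\le K\sigma\sqrt p$, $\|\varepsilon\|\le K\sigma\sqrt n$ and $\|b\|\le K\sqrt n\|\mathring\Phi\|_F$. Conditionally on $\varepsilon$, Lemma 12(c) gives $\|\tilde E(\Pi_{\mathcal F^\perp}\varepsilon)\|\le K\sigma\sqrt{np}$. For $K_0$ large enough, therefore,

$$
\tfrac1n\langle\varepsilon+b,\mathfrak X(\Delta)\rangle\le hD+\tfrac\nu2\|\Delta\|_*,\qquad h=K\big(\sigma\sqrt{p/n}+\|\mathring\Phi\|_F\big).
$$

*Conclusion.* Decomposability of the nuclear norm gives

$$
\|\Theta\|_*-\|\Theta+\Delta\|_*\le2\sqrt{2m}\,\|\Delta\|_F-\|\Delta\|_* .
$$

Optimality in (5) then yields

$$
\tfrac12D^2+\tfrac\nu2\|\Delta\|_*\le hD+2\nu\sqrt{2m}\,\|\Delta\|_F .
$$

Insert (27) and use $n\ge K_1mp$ to obtain

$$
\tfrac12D^2+\tfrac\nu4\|\Delta\|_*\le\bar hD,\qquad\bar h=h+K\nu\sqrt m .
$$

Thus $D\le2\bar h$. Together with the bound on $\|b\|$, this proves the prediction bound.

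The same inequality gives $\|\Delta\|_*\le K\bar h^2/\nu$, so (27) yields $\|\Delta\|_F\le K\bar h+K\bar h^2/\sigma$. If $\|\mathring\Phi\|_F\le\sigma$, then $\bar h\le K\sigma$ and $\|\Delta\|_F\le K\bar h$. The coefficient bound follows from

$$
\Sigma_1^{1/2}(\hat B-B^*)\Sigma_2^{1/2}=G_1\Delta G_2+\mathring\Phi.\qquad\blacksquare
$$
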